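# The Cost of Discrete Decisions in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time reinforcement learning (RL), the value of a randomized policy is defined by averaging the dynamics over actions. A learner, however, holds one action at a time and observes the state finitely often. We determine how many such steps are needed to estimate the value or the policy gradient to accuracy $\varepsilon$. For uniformly elliptic dynamics with $k$ bounded derivatives in dimension $n\ge4k+4$, the answer is $\varepsilon^{-2-1/k}$, up to logarithmic factors. The lower bound allows adaptive actions, adaptive time steps and arbitrary estimators. The upper bound rests on an expansion of the discretization error to order $k$ that uses only $k$ derivatives. For Lipschitz dynamics the cost is $\varepsilon^{-3}$, so the uniform grid and exponential rollouts of Zhao, Tang and Yao are essentially optimal for policy evaluation.

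## 1 Introduction

The exploratory formulation of continuous RL [19] assigns to each randomized policy a diffusion whose drift and covariance are averages over actions. In this setting, Zhao, Tang and Yao [21] derived performance-difference, policy-gradient and local-approximation formulas from the discounted occupation measure. Their algorithms collect data on a grid of mesh $\delta$ and sample it at exponential times. They leave the effect of $\delta$ open and conjecture a polynomial bound. We ask which polynomial is the best possible.

**(Q1)** If the grid has bias of order $\delta$, accuracy $\varepsilon$ costs $\varepsilon^{-2}$ rollouts of $\varepsilon^{-1}$ steps each. A discrete-time problem with a fixed discount factor needs only $O(\varepsilon^{-2})$ steps in total. Can adaptive time steps, extrapolation, a critic or a learned model remove the extra factor?

**(Q2)** Is the bias really of order $\delta$ when the coefficients are only Lipschitz, as in [21]? How much does further smoothness help?

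**Main contributions.** Theorem 1 answers (Q1) negatively. If the coefficients have $k$ bounded derivatives and $n\ge 4k+4$, every learner needs $\varepsilon^{-2-1/k}/\log^4(1/\varepsilon)$ steps, up to a constant. This holds even for the policy that tosses a fair coin between two actions. The same bound holds for gradient estimation and for optimization over a one-parameter family.

Theorem 2 answers (Q2). The value obtained on a grid is a polynomial in $\delta$ up to an error $O(\delta^k)$. Theorem 3 turns this into matching upper bounds.

**Related works.** Jia, Ouyang and Zhang [10] prove that sampled policies converge weakly with order one for sufficiently regular coefficients, and they give rates under weaker regularity. Pham, Zhang and Zhu [14] obtain $O(\delta|\log\delta|)$ bounds for optimal regularized policies. For Euler schemes, the classical rate for $s$-Hölder coefficients, $s<1$, is $\delta^{s/2}$ [11], and extrapolation for smooth coefficients is due to Talay and Tubaro [16].

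Theorem 2 gains one order per derivative, at the price of assuming an initial density. Its proof shares derivatives between the value function and the occupation density. This duality principle is familiar in numerical analysis [8]; see [2] for a related gain for Euler schemes with additive noise.

The trade-off between step size and sample size is analyzed for Monte Carlo estimators in [5, 20]. Continuous-time methods for discrete data are developed in [9, 12]. Existing lower bounds treat the variance of a particular gradient estimator [13], or gradient estimation in linear systems [22]. We know of no earlier bound showing that the discretization factor is unavoidable for all learners. With known coefficients, multilevel Monte Carlo removes this factor up to logarithms [7]. Theorem 1 shows that there is no counterpart for an unknown environment.

Our construction uses the transport caused by correlated drift and diffusivity [4]. It also uses random-sign priors from functional estimation [3, 15], where the second exponent in Theorem 1 already appears. The auxiliary variables that factorize our likelihood are in the spirit of [6].

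**Organization of the paper.** Section 2 defines the problem. Section 3 states the two main results, and Section 4 gives the algorithm. Section 5 lists what remains open. The appendices prove Theorems 1 and 2.

**Notation.** We write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(\mathbb R^n)$. For integers $s\ge0$, $\|f\|_s^2=\sum_{|\gamma|\le s}\|\partial^\gamma f\|_{L^2}^2$, and $H^{-s}$ is the dual space under the $L^2$ pairing $\langle\cdot,\cdot\rangle$. The $W^{k,\infty}$ norm is the largest supremum norm of a derivative of order at most $k$. The density of $N(0,tI)$ is $g_t$, and TV denotes total variation distance.

## 2 Formulation and Preliminaries

**Continuous RL.** Fix integers $n,k\ge1$, a discount rate $\beta>0$, a constant $\Lambda\ge4$ and a finite action set $\mathcal A$. While action $a$ is held, the state in $\mathbb R^n$ follows
$$dX_t=b(X_t,a)\,dt+\sigma(X_t,a)\,dW_t .$$
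Let $\mathcal E_k$ be the class of dynamics with $\sigma\sigma^\top\ge\Lambda^{-1}I$ for which all entries of $b(\cdot,a)$ and $\sigma(\cdot,a)$ have $W^{k,\infty}$ norm at most $\Lambda$. The case $k=1$ is that of bounded Lipschitz coefficients.

Let $\Pi_k$ be the class of policies for which $\pi_a:=\pi(a\mid\cdot)$ satisfies $\pi_a\ge\Lambda^{-1}$ and $\|\pi_a\|_{W^{k,\infty}}\le\Lambda$. The initial state has a density $\mu\in H^k$. The rewards $r_a=r(\cdot,a)$ lie in $H^k\cap L^\infty$, and there is no regularizer. Positive constants $c,C$ depend only on $n,k,\beta,\Lambda,\mu,r$.

**Performance metric.** Put
$$G_a=\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(\cdot,a)\nabla^2\big)+b(\cdot,a)\cdot\nabla-\beta,\qquad G_\pi=\sum_a\pi_aG_a .$$
The value function and the performance of $\pi$ are
$$V=\int_0^\infty e^{tG_\pi}\sum_a\pi_ar_a\,dt,\qquad \eta(\pi)=\langle\mu,V\rangle .$$
With $q_a=r_a+G_aV$ and the discounted occupation density $d^\pi_\mu$, the local approximation of [21] is $L^\pi(\hat\pi)=\eta(\pi)+\langle d^\pi_\mu,\sum_a\hat\pi_aq_a\rangle$.

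We write $\eta_\delta(\pi)$ for the expected discounted reward when an action is drawn from $\pi(\cdot\mid X_{i\delta})$ at each time $i\delta$ and held until $(i+1)\delta$.

**Learners.** A learner knows $\mu$, $r$, $\beta$ and the policies in question, but not $(b,\sigma)$. It starts by observing a state drawn from $\mu$. In one *step* it does one of the following and then observes the new state:

- it resets the state to a fresh draw from $\mu$; or
- it chooses an action and any duration $\tau\in(0,\infty)$, and holds that action for that duration.

All choices may depend on past observations and on private randomness. Only steps are counted; elapsed time and computation are free.

## 3 Main Results

### 3.1 A Lower Bound for All Learners

Let $\mathcal A=\{1,2\}$, and let $\pi^\theta$ choose action 2 with probability $\theta$ in every state.

**Theorem 1.** *Let $n\ge3$. There are $\mu,r\in C_c^\infty(\mathbb R^n)$ and $c>0$ with the following property. Suppose $\varepsilon<c$ and*
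$$N\le \frac{c\,\varepsilon^{-\min\{2+1/k,\ 1+n/(4k)\}}}{\log^4(1/\varepsilon)}. \tag{1}$$
*Then for each task below, every $N$-step learner succeeds with probability less than $3/4$ for some dynamics in $\mathcal E_k$:*

*(a) estimate $\eta(\pi^{1/2})$ to within $\varepsilon$;*

*(b) estimate $\partial_\theta\eta(\pi^\theta)$ at $\theta=1/4$ to within $\varepsilon$;*

*(c) find an $\varepsilon$-optimal policy in $\{\pi^\theta:1/4\le\theta\le1/2\}$.*

The exponent in (1) exceeds 2 when $n>4k$. It equals $2+1/k$ when $n\ge4k+4$.

*Proof sketch.* Let $\xi$ be a field of bumps with random signs on cells of side $\ell$, and let $\alpha\asymp\ell^k$. Action 1 perturbs the variance by about $\alpha\xi$. Action 2 adds a drift $\pm\alpha\xi$. Under a mixture of the two, the state lingers where the variance is low. This produces a net drift of size $\alpha^2\asymp\varepsilon$, whose sign the learner must find.

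To do so it must correlate the two actions within a cell. One visit to a cell carries information of order $\alpha^2\ell^2$ about its drift. We show that one step of action 1, however long, reveals no more than a few cell signs through a channel of bias about $\alpha$. The information about the correlation is therefore about $\alpha^4\ell^2\asymp\varepsilon^{2+1/k}$ per step, as long as cells are rarely revisited. Appendix A gives the proof. ∎

### 3.2 The Error Due to the Time Increment

**Theorem 2.** *Let $n\ge1$, $(b,\sigma)\in\mathcal E_k$ and $\pi\in\Pi_k$. There are numbers $\eta^{(1)},\dots,\eta^{(k-1)}$, independent of $\delta$, such that*
$$\Big|\eta_\delta(\pi)-\eta(\pi)-\sum_{j=1}^{k-1}\eta^{(j)}\delta^j\Big|\le C\delta^k,\qquad 0<\delta\le c .$$
*In particular, Lipschitz coefficients give $|\eta_\delta(\pi)-\eta(\pi)|\le C\delta$.*

*Proof sketch.* Each power of $\delta$ costs two derivatives. Since $q_a\in H^k$, the sampled Bellman equation can be solved up to a residual of size $\delta^k$ in $H^{-k}$. The error in the value is this residual paired with the occupation density of the sampled process. An energy estimate bounds that density in $H^k$, uniformly in $\delta$. Appendix B gives the proof. ∎

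## 4 Algorithms

For $k=1$, the following procedure is the grid and exponential rollout of [21], applied to the reward. For $k>1$ it adds Richardson extrapolation.

**Algorithm 1 (extrapolated rollouts).** The inputs are a policy $\pi$, a mesh $\delta$ and a batch size $M$.

1. For each $i=1,\dots,k$, perform $M$ independent rollouts. In each, reset, draw $\tau\sim\exp(\beta)$, run $\pi$ with mesh $i\delta$ until time $\tau$, and record $r(X_\tau,a_\tau)/\beta$. Let $\bar R_i$ be the average.
2. Output $\hat\eta=\sum_{i=1}^k(-1)^{i-1}\binom ki\bar R_i$.

**Theorem 3.** *Let $\pi,\hat\pi\in\Pi_k$ and $\varepsilon<c$. Each of the following can be achieved with probability at least $3/4$, for all dynamics in $\mathcal E_k$.*

*(i) The value $\eta(\pi)$ is estimated to within $\varepsilon$ in $C\varepsilon^{-2-1/k}$ steps.*

*(ii) The function $F(t)=\eta((1-t)\pi+t\hat\pi)$ and its derivative are estimated to within $\varepsilon$, uniformly on $[0,1]$, in $C\varepsilon^{-2-1/k}\log^C(1/\varepsilon)$ steps.*

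*Proof.* (i) We have $\mathbb E\bar R_i=\eta_{i\delta}(\pi)$. The weights in Algorithm 1 recover the constant term of any polynomial of degree below $k$. By Theorem 2, the bias is at most $C\delta^k$. The variance is at most $C/M$, and the expected number of steps is at most $CM/\delta$.

Take $\delta=c\varepsilon^{1/k}$ and $M=\lceil C\varepsilon^{-2}\rceil$, and abort at eight times the expected number of steps. Chebyshev's and Markov's inequalities bound the two failure probabilities by $1/8$ each.

(ii) The class $\Pi_k$ is convex, and the averaged generator and reward are affine in $t$. By Lemma 8(ii) and a Neumann series, $F$ extends holomorphically to a $c$-neighborhood of $[0,1]$, where $|F|\le C$. Its Chebyshev interpolant of degree $d=\lceil C\log(1/\varepsilon)\rceil$ therefore approximates $F$ and $F'$ to within $\varepsilon/2$ [18, Chs. 8, 21].

The Lebesgue constant is $O(\log d)$. By Markov's polynomial inequality, errors of size $c\varepsilon/d^3$ at the nodes change the interpolant and its derivative by at most $\varepsilon/2$. Apply (i) at each node with this accuracy, taking the median of $O(\log d)$ repetitions. ∎

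Part (ii) solves tasks (b) and (c). It also estimates $L^\pi(\hat\pi)=F(0)+F'(0)$. Thus, for $n\ge4k+4$, all three tasks have complexity $\varepsilon^{-2-1/k}$ up to logarithmic factors. It also follows that the exponent $k$ in Theorem 2 cannot be raised in these dimensions, even if finitely many further powers of $\delta$ are added to the expansion.

## 5 Conclusion and Further Works

For Lipschitz dynamics in dimension at least 8, no method of policy evaluation improves on the uniform grid by more than logarithmic factors. In high dimension, no finite amount of smoothness restores the discrete-time rate $\varepsilon^{-2}$.

Our bounds do not match for $n<4k+4$, and we have not determined the logarithmic factor. The lower bound uses controlled volatility and the learner's inability to place the state at will, so the rates may differ for pure drift control or with a generative model. The upper bounds cover evaluation and a single line search. They do not establish convergence of the full iterations in [21].

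## Appendix A: Proof of Theorem 1

### A.1 The Dynamics and Their Values

Let $D=[0,1]^n$, and let $\mu\in C_c^\infty$ be any probability density. Choose $V^\circ\in C_c^\infty$ equal to $-x_1$ near $D$. Both actions have reward $r=\beta V^\circ-\frac12\Delta V^\circ$.

Take $0\ne\psi\in C_c^\infty((0,1)^n)$, scaled so that $\varphi=\partial_1^{k+1}\psi$ satisfies $|\varphi|\le1$. For a large integer $1/\ell$, set
$$J=\{0,\dots,1/\ell-1\}^n,\qquad \varphi_j(x)=\varphi(x/\ell-j),\qquad \xi=\sum_{j\in J}U_j\varphi_j,\qquad \alpha=c_0\ell^k,$$
where $U\in\{\pm1\}^J$. The functions $\varphi_j$ have disjoint supports in $D$. For $\lambda\in[-1,1]$, define
$$\begin{aligned}
\text{action 1:}&\quad b=0, &&\sigma=(1-\alpha\xi)^{-1/2}I,\\
\text{action 2:}&\quad b=(\lambda\alpha\xi,0,\dots,0), &&\sigma=I.
\end{aligned}$$
For a small fixed $c_0\le1/2$, these dynamics belong to $\mathcal E_k$. Throughout this appendix, $\ell$ is sufficiently small.

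**Lemma 4.** *There is a constant $\kappa>0$ such that, uniformly in $U$, $\lambda$ and $\theta\in[0,1]$,*
$$\eta(\pi^\theta)=\langle\mu,V^\circ\rangle+\lambda\kappa\,\theta(1-\theta)\alpha^2+O(\alpha^2\ell).$$
*The $\theta$-derivative of the remainder is also $O(\alpha^2\ell)$.*

*Proof.* The averaged covariance is $w^{-1}I$, where $w=(1-\alpha\xi)/(1-\theta\alpha\xi)$. Put
$$h=\theta\alpha\xi w=\theta\alpha\xi-\theta(1-\theta)\alpha^2\xi^2+O(\alpha^3)\mathbf 1_D .$$
By Lemma 8, the value function lies in $H^2$. It solves $\beta wV-\frac12\Delta V-\lambda h\,\partial_1V=wr$. On $D$ we have $\beta V^\circ=r$ and $\partial_1V^\circ=-1$. Hence $v=V-V^\circ$ satisfies
$$(\beta-\tfrac12\Delta)v=-\lambda h+\beta(1-w)v+\lambda h\,\partial_1v. \tag{2}$$
The last two terms have $L^2$ norm at most $C\alpha\|v\|_1$. So (2) has a unique solution in $H^1$, given by a Neumann series, and $\|v\|_1\le C\|h\|_{-1}$.

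The field $\xi$ is $\ell\,\partial_1$ of a uniformly bounded function supported in $D$, so $\|\xi\|_{-1}\le C\ell$. Since $\alpha\le\ell$, we get $\|v\|_1\le C\alpha\ell$.

Pair (2) with the smooth positive function $\nu^\circ=(\beta-\frac12\Delta)^{-1}\mu$. This gives
$$\langle\mu,v\rangle=-\lambda\langle\nu^\circ,h\rangle+O(\alpha^2\ell).$$
Integrating by parts $k+1$ times gives $\langle\nu^\circ,\xi\rangle=O(\ell^{k+1})=O(\alpha\ell)$. A Riemann sum gives $\langle\nu^\circ,\xi^2\rangle=\kappa+O(\ell)$, where $\kappa=\|\varphi\|_{L^2}^2\int_D\nu^\circ$. This proves the expansion.

The same estimates hold for complex $|\theta|\le2$, and the Neumann series is holomorphic in $\theta$. Cauchy's estimate gives the last assertion. ∎

### A.2 One Step of Action 1

**Lemma 5.** *Fix $x$, $\tau>0$ and $K\ge2$. Let $p^U(y)$ be the density of the state after action 1 is held for time $\tau$, starting from $x$. Then*
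$$p^U(y)=g_\tau(y-x)+\sum_{d\ge1}\sum_{\mathbf j\in J^d}c_d(y,\mathbf j)\,U_{j_1}\cdots U_{j_d},$$
*with coefficients independent of $U$. If $|y-x|^2\le K\tau$, then*
$$\sum_{\mathbf j\in J^d}|c_d(y,\mathbf j)|\le(C_1\alpha K)^d\,g_\tau(y-x),$$
*where $C_1\ge1$ depends only on $n$.*

*Proof.* For $z=(z_1,\dots,z_d)$, put $z_0=x$ and $z_{d+1}=y$. For $\operatorname{Re}t>0$, define
$$\Gamma_d(t;y,z)=t^d\int_{\Sigma_d}\prod_{i=0}^d g_{tv_i}(z_{i+1}-z_i)\,dv,\qquad \Gamma_0=g_t(y-x).$$
Here $\Sigma_d=\{v_i\ge0,\ \sum_{i=0}^dv_i=1\}$ carries the measure $dv_1\cdots dv_d$, of total mass $1/d!$. For almost every $z$, $\Gamma_d$ is holomorphic in $t$.

Define $t^*>0$ by $1/t^*=\operatorname{Re}(1/t)$. Then $|g_{tv}|=(t^*/|t|)^{n/2}g_{t^*v}$, so
$$\int|\Gamma_d(t;y,z)|\,dz\le\frac{|t|^d}{d!}\Big(\frac{t^*}{|t|}\Big)^{n(d+1)/2}g_{t^*}(y-x).$$
On the circle $|t-\tau|=\omega\tau$, with $\omega\le1/2$, both $|t|$ and $t^*$ lie in $[(1-\omega)\tau,(1+\omega)\tau]$. Cauchy's formula gives, for $0\le i\le d$,
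$$\int|\partial_t^i\Gamma_d(\tau;y,z)|\,dz\le C^{d+1}\omega^{-i}\tau^{d-i}g_{(1+\omega)\tau}(y-x), \tag{3}$$
because the factor $i!$ is cancelled by $1/d!$.

Under action 1, $X$ is a time change of a Brownian motion $B$ started at $x$. The clock is $u-\alpha A_u$, where $A_u=\int_0^u\xi(B_s)\,ds$. For bounded continuous $f$, write $\tilde f=(1-\alpha\xi)f$. For $\zeta>0$,
$$\int_0^\infty e^{-\zeta t}\,\mathbb Ef(X_t)\,dt=\mathbb E\int_0^\infty e^{-\zeta(u-\alpha A_u)}\tilde f(B_u)\,du=\sum_{d\ge0}(\alpha\zeta)^d\int_0^\infty e^{-\zeta u}F_d(u)\,du,$$
where
$$F_d(u)=\mathbb E\Big[\frac{A_u^d}{d!}\tilde f(B_u)\Big]=\iint\Gamma_d(u;y,z)\prod_{i=1}^d\xi(z_i)\,\tilde f(y)\,dz\,dy .$$
The expansion is justified by $|A_u|\le u$ and $\alpha<1$.

By (3) with $\omega=1/2$, we have $|F_d^{(i)}(u)|\le C^{d+1}u^{d-i}\|\tilde f\|_\infty$ for $i\le d$. We may therefore integrate by parts $d$ times without boundary terms, and $\sum_d\alpha^dF_d^{(d)}$ converges uniformly. Uniqueness of Laplace transforms and continuity in time yield
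$$p^U(y)=(1-\alpha\xi(y))\sum_{d\ge0}\alpha^d\int\partial_t^d\Gamma_d(\tau;y,z)\prod_{i=1}^d\xi(z_i)\,dz .$$
Substitute $\xi=\sum_jU_j\varphi_j$, without simplifying repeated indices, and use $\sum_j|\varphi_j|\le1$. The coefficient bound follows from (3) with $\omega=1/K$, since $g_{(1+1/K)\tau}(y-x)\le e^{1/2}g_\tau(y-x)$ when $|y-x|^2\le K\tau$. ∎

**Labels.** We now attach a random label to the endpoint $y$, so that the joint likelihood factorizes over cells.

Call $y$ *far* if $|y-x|^2>K\tau$. Each coordinate of $X$ is a martingale with quadratic variation at most $2\tau$. Hence the endpoint is far with probability at most $2ne^{-K/(4n)}$. Fix $K=C\log(1/\ell)$ so large that this is at most $\alpha^2|J|^{-2}$. Put $\rho=2C_1\alpha K$, which is at most $1/2$ for small $\ell$.

For $s\in\{\pm1\}$, expanding the product shows that
$$1+s\rho^dU_{j_1}\cdots U_{j_d}=2^{1-d}\sum_{e\in\{\pm1\}^d:\ \prod_i e_i=s}\ \prod_{i=1}^d(1+\rho e_iU_{j_i}).$$
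So if $y$ is not far, Lemma 5 gives
$$p^U(y)=\varpi(y,\emptyset)+\sum_{d,\mathbf j,e}\varpi(y,\mathbf j,e)\prod_{i=1}^d(1+\rho e_iU_{j_i}), \tag{4}$$
where
$$\varpi(y,\mathbf j,e)=2^{1-d}\rho^{-d}|c_d(y,\mathbf j)|\,\mathbf 1\Big\{\prod_ie_i=\operatorname{sgn}c_d(y,\mathbf j)\Big\},$$
$$\varpi(y,\emptyset)=g_\tau(y-x)-\sum_{d,\mathbf j}\rho^{-d}|c_d(y,\mathbf j)|\ \ge\ g_\tau(y-x)\Big(1-\sum_{d\ge1}2^{-d}\Big)=0 .$$
All terms in (4) are nonnegative. Draw a label, either $\emptyset$ or $(\mathbf j,e)$, with probability proportional to its term. If $y$ is far, let the label be $U$ itself. This construction has two properties.

**(P1)** As a function of $U$, the likelihood of the endpoint and its label is a product of functions of the individual $U_j$.

**(P2)** For every $U$, a label $(\mathbf j,e)$ of length $d$ occurs with total probability at most $2^{1-d}$. The label reveals $U$ with probability at most $\alpha^2|J|^{-2}$.

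### A.3 Time Spent in a Cell

Let $O_j$ be the total time that the state spends in the support of $\varphi_j$ while action 2 is held.

**Lemma 6.** *For every $U$, $\lambda$ and learner with $N\ge1$ steps,*
$$\mathbb EO_j\le CN\ell^n,\qquad \mathbb P\big(O_j\ge C_2\ell^2(K+N\ell^{n-2})\big)\le e^{-K}.$$

*Proof.* We use a form of Khasminskii's argument. Take a continuous $\chi$ with $\mathbf 1_{[0,\sqrt n]}\le\chi\le\mathbf 1_{[0,2\sqrt n]}$ on $[0,\infty)$. Solve
$$f'(R)=2\chi(R)f(R)+2R^{n-1}\chi(R/\ell),\qquad f(0)=0.$$
Then $0\le f(R)\le C\min(R,\ell)^n$. With $R=|x-\ell j|$, set $u(x)=\int_R^\infty f(t)t^{1-n}\,dt$. This function is $C^2$, and
$$\tfrac12\Delta u=-\chi(R)|\nabla u|-\chi(R/\ell),\qquad 0\le u\le C\ell^n\max(R,\ell)^{2-n}.$$
In particular, $u\le\bar u:=C\ell^2$ and $\langle\mu,u\rangle\le C\ell^n$.

Under action 1, the drift of $u(X_t)$ is nonpositive. Under action 2 we have $|b|\le\mathbf 1_D\le\chi(R)$, so that drift is at most $-\mathbf 1_{\operatorname{supp}\varphi_j}$. Summing over the at most $N+1$ episodes gives the first bound.

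For the second bound, Itô's formula shows that $e^{O_j/(2\bar u)}(1+u(X)/\bar u)$ is a supermartingale between resets. The initial draw and each reset multiply its expectation by at most $1+\langle\mu,u\rangle/\bar u\le1+C\ell^{n-2}$. Thus $\mathbb Ee^{O_j/(2\bar u)}\le e^{CN\ell^{n-2}}$, and Markov's inequality applies. ∎

### A.4 The Information Bound

Draw $U$ uniformly and fix a learner. Its *record* consists of its private randomness, its observations, the labels of all action-1 steps and the entire paths of all action-2 steps. Let $P_\lambda$ be the law of the record, averaged over $U$. Put
$$\bar Q=C_2\alpha^2\ell^2(K+N\ell^{n-2}),\qquad \bar Y=3\sqrt{K\bar Q}.$$

**Lemma 7.** *If $\bar Q\le1$, then*
$$\mathrm{TV}(P_1,P_{-1})\le C\big(N\alpha^2K^3\bar Q\big)^{1/2}+3|J|e^{-K}.$$

*Proof.* Reveal the record in order: continuously during action 2, and all at once for any other step. Define the running integrals, taken over action-2 periods only,
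$$Y_j=\alpha\int\varphi_j(X_t)\,dX_t^1,\qquad Q_j=\alpha^2\int\varphi_j(X_t)^2\,dt\le\alpha^2O_j .$$
Lemma 6 gives
$$\mathbb E\sum_jQ_j\le CN\alpha^2. \tag{5}$$

*Stopping.* Stop the experiment when some $Q_j$ reaches $\bar Q$ or some $|Y_j|$ reaches $\bar Y$. Given $U$, the process $Y_j-\lambda U_jQ_j$ is a continuous martingale with quadratic variation $Q_j$. Its absolute value reaches $\sqrt{2K\bar Q}$ by the stopping time with probability at most $2e^{-K}$. Since $\sqrt{2K\bar Q}+\bar Q<\bar Y$, Lemma 6 shows that stopping occurs with probability at most $3|J|e^{-K}$. It remains to compare the laws $\bar P_{\pm1}$ of the stopped record.

*The score.* By (P1), Girsanov's theorem and the disjointness of the supports, the likelihood of $(U,\lambda)$ is at all times proportional to
$$\prod_j f_j(U_j)\exp\big(\lambda U_jY_j-\tfrac12\lambda^2Q_j\big).$$
The factors $f_j$ come from the labels and do not involve $\lambda$. Fix $\lambda$. The $U_j$ are then conditionally independent given the record so far. Their conditional means $m_j$ are martingales starting from zero.

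After averaging over $U$, the derivative of the log-likelihood in $\lambda$ is
$$Z=\sum_j(m_jY_j-\lambda Q_j).$$
Because of the stopping, $Z$ is bounded. Integrating the derivative of the density in $\lambda$ gives
$$\mathrm{TV}(\bar P_1,\bar P_{-1})\le\tfrac12\int_{-1}^1\mathbb E_\lambda|Z_{\rm end}|\,d\lambda\le\sup_\lambda\big(\mathbb E_\lambda Z_{\rm end}^2\big)^{1/2}. \tag{6}$$
We show that $Z$ is a martingale and add up the variances of its increments. Resets leave $m_j$, $Y_j$ and $Q_j$ unchanged.

*Action 1.* A factor $1+\rho eU_j$ replaces $m_j$ by $(m_j+\rho e)/(1+\rho em_j)$, a change of at most $2\rho$. Write $m_j'$ for the mean after the step. By (P2),
$$\mathbb E\Big[\Big(\sum_j|m_j'-m_j|\Big)^2\,\Big|\,\text{past}\Big]\le\sum_{d\ge1}(2\rho d)^2\,2^{1-d}+4\alpha^2\le C\rho^2. \tag{7}$$
The increment of $Z$ is $\sum_jY_j(m_j'-m_j)$. It has conditional mean zero and conditional variance at most $C\rho^2\bar Y^2$.

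*Action 2.* The innovation $d\widehat W=dX^1-\lambda\alpha\sum_jm_j\varphi_j(X)\,dt$ is a Brownian motion in the filtration of the record. During the step, either $m_j=\tanh(\mathrm{const}+\lambda Y_j)$ or $m_j\equiv\pm1$. Itô's formula gives
$$dY_j=\alpha\varphi_j\,d\widehat W+\lambda m_j\,dQ_j,\qquad dm_j=\lambda(1-m_j^2)\,\alpha\varphi_j\,d\widehat W .$$
The finite-variation terms in $dZ$ cancel, leaving
$$dZ=\alpha\sum_j\varphi_j\big(m_j+\lambda(1-m_j^2)Y_j\big)\,d\widehat W,\qquad d\langle Z\rangle\le2\sum_j(m_j^2+\bar Y^2)\,dQ_j .$$

*Summation.* We have $d\langle m_j\rangle\le dQ_j$ during action 2. Doob's inequality, (5) and (7) therefore give
$$\mathbb E\sum_j\sup m_j^2\le4\,\mathbb E\sum_jm_{j,\rm end}^2\le CN\rho^2+4\,\mathbb E\sum_jQ_j\le CN\rho^2 .$$
Consequently,
$$\mathbb EZ_{\rm end}^2\le CN\rho^2\bar Y^2+2\bar Q\,\mathbb E\sum_j\sup m_j^2+2\bar Y^2\,\mathbb E\sum_jQ_j\le CN\alpha^2K^3\bar Q .$$
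Together with (6), this proves the lemma. ∎

### A.5 Completion of the Proof

Choose the smallest $\ell$ with $1/\ell\in\mathbb N$ and $\kappa\alpha^2\ge200\varepsilon$. Then $\alpha^2\asymp\varepsilon$, $\ell\asymp\varepsilon^{1/(2k)}$ and $K\asymp\log(1/\varepsilon)$. For small $\varepsilon$, both remainders in Lemma 4 are at most $\varepsilon$.

A correct answer to any of the tasks determines $\lambda\in\{\pm1\}$, whatever $U$ is:

- In (a), the estimate lies within $2\varepsilon$ of $\langle\mu,V^\circ\rangle+\lambda\kappa\alpha^2/4$.
- In (b), it lies within $2\varepsilon$ of $\lambda\kappa\alpha^2/2$.
- In (c), the output satisfies $\theta(1-\theta)\ge\frac14-\frac3{200}$ if $\lambda=1$, and $\theta(1-\theta)\le\frac3{16}+\frac3{200}$ if $\lambda=-1$.

Success with probability at least $3/4$ on all of $\mathcal E_k$ would therefore force $\mathrm{TV}(P_1,P_{-1})\ge1/2$.

On the other hand, (1) gives $N\alpha^2\ell^n\le C\ell^{n/2}$, so $\bar Q\le1$. Moreover,
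$$N\alpha^2K^3\bar Q\le C\big(K^4N\varepsilon^{2+1/k}+K^3N^2\varepsilon^{2+n/(2k)}\big),$$
and $|J|e^{-K}\to0$. If the constant in (1) is small enough, Lemma 7 gives $\mathrm{TV}(P_1,P_{-1})<1/2$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

### B.1 Semigroup Estimates

**Lemma 8.** *Let $G=\operatorname{tr}(A\nabla^2)+b\cdot\nabla-\beta$, with $A$ uniformly elliptic and $A,b\in W^{k,\infty}$. For integers $|s|\le k$:*

*(i) $G$ generates an analytic semigroup on $H^s$ with domain $H^{s+2}$, and $\|e^{tG}\|\le C$ for $t\le1$;*

*(ii) $G:H^{s+2}\to H^s$ is bounded and invertible, with inverse $-\int_0^\infty e^{tG}dt$ of norm at most $C$.*

*The constants depend only on $n,k,\beta$ and the bounds on the coefficients.*

*Proof.* Multiplication by a $W^{k,\infty}$ function is bounded on $H^s$, so $G:H^{s+2}\to H^s$ is bounded. Leibniz's rule and integration by parts give Gårding's inequality
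$$(Gu,u)_{H^j}\le-c\|u\|_{j+1}^2+C\|u\|_j^2\qquad(0\le j\le k+1).$$
The same inequality holds for the $L^2$-adjoint $G^*$ when $0\le j\le k-1$.

A bounded operator $H^{j+1}\to H^{j-1}$ satisfying this inequality generates an analytic semigroup on $H^{j-1}$ with domain $H^{j+1}$, and hence also one on $H^{j+1}$ [17, §3.6]. Applied to $G$, this proves (i) for $s\ge-1$. Applied to $G^*$, it proves the remaining cases by duality.

For (ii), the transition density of the diffusion satisfies $p_t(x,y)\le Ct^{-n/2}e^{-c|x-y|^2/t}$ for $t\le1$ [1]. For $t>1$ and $0<\omega\le1$, the Markov property and the boundedness of the coefficients give
$$p_t(x,y)\le Ce^{-\omega|x-y|}\,\mathbb E_xe^{\omega|X_{t-1}-x|}\le Ce^{-\omega|x-y|+C\omega t}.$$
Choose $\omega$ with $C\omega\le\beta/2$. Young's convolution inequality gives $\|e^{tG}\|_{L^2\to L^2}\le Ce^{-\beta t/2}$. By (i), $e^G$ maps $H^{-k}$ boundedly into $H^k$, so the same decay holds on each $H^s$. Integrating in $t$ proves (ii). ∎

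### B.2 The Sampled Occupation Density

One sampled step, including the discount, acts on densities by
$$Tf=\sum_ae^{\delta G_a^*}(\pi_af).$$
The sampled occupation density is $\nu_\delta=\delta\sum_{i\ge0}T^i\mu$. It satisfies
$$T\nu_\delta=\nu_\delta-\delta\mu,\qquad \|\nu_\delta\|_{L^1}=\frac{\delta}{1-e^{-\beta\delta}}\le C .$$

**Lemma 9.** *For $\delta\le c$, we have $\|\nu_\delta\|_k\le C$.*

*Proof.* We first show that
$$\|Tf\|_{k-1}^2+c\delta\|Tf\|_k^2\le(1+C_3\delta)\|f\|_{k-1}^2\qquad(f\in H^{k-1}). \tag{8}$$
By density, we may take $f\in H^k$. Put $u_a(t)=\pi_a^{-1}e^{tG_a^*}(\pi_af)$, so that $u_a(0)=f$ and $Tf=\sum_a\pi_au_a(\delta)$. With $A_a=\frac12\sigma\sigma^\top(\cdot,a)$, these functions solve
$$\partial_tu_a=\operatorname{div}(A_a\nabla u_a+B_au_a)+B_a'\cdot\nabla u_a+B_a''u_a,$$
where $B_a,B_a',B_a''$ are bounded in $W^{k-1,\infty}$. Define
$$E(t)=\sum_a\sum_{|\gamma|\le k-1}\int\pi_a|\partial^\gamma u_a(t)|^2,\qquad S=\int_0^\delta\sum_a\|u_a(t)\|_k^2\,dt .$$
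Then $E(0)=\|f\|_{k-1}^2$. Differentiating the equation, integrating by parts once and using ellipticity gives $E'\le-c\sum_a\|u_a\|_k^2+CE$. Hence
$$E(\delta)+cS\le(1+C\delta)\|f\|_{k-1}^2. \tag{9}$$

Apply Leibniz's rule to $\partial^\gamma\sum_a\pi_au_a(\delta)$. Every derivative of $\sum_a\pi_a$ vanishes. In the terms where a derivative falls on $\pi_a$, we may therefore replace $u_a(\delta)$ by $u_a(\delta)-f$. Jensen's inequality for the remaining term, together with $\|\partial_tu_a\|_{k-2}\le C\|u_a\|_k$, gives
$$\|Tf\|_{k-1}\le E(\delta)^{1/2}+C\sum_a\|u_a(\delta)-f\|_{k-2}\le E(\delta)^{1/2}+C(\delta S)^{1/2}.$$
Thus, for any $R>0$,
$$\|Tf\|_{k-1}^2\le(1+R\delta)E(\delta)+C(\delta+R^{-1})S .$$
For large fixed $R$ and small $\delta$, the last term is at most half of the term $cS$ in (9).

By Lemma 8(i) and duality, $\|u_a(\delta)\|_k\le C\|u_a(t)\|_k$ for $t\le\delta$. Hence $S\ge c\delta\|Tf\|_k^2$, and (8) follows.

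Next, splitting the Fourier transform at a large radius, as in Nash's inequality, gives
$$(C_3+4)\|v\|_{k-1}^2\le c\|v\|_k^2+C\|v\|_{L^1}^2,$$
with $c$ as in (8). The partial sums $f_i$ of $\nu_\delta$ satisfy $f_{i+1}=\delta\mu+Tf_i$ and $\|Tf_i\|_{L^1}\le C$. For small $\delta$, it follows that
$$\|f_{i+1}\|_{k-1}^2\le(1+\delta)\|Tf_i\|_{k-1}^2+C\delta\le(1-\delta)\|f_i\|_{k-1}^2+C\delta .$$
Therefore $\|\nu_\delta\|_{k-1}\le C$. Finally, (8) with $f=\nu_\delta$ gives
$$c\|\nu_\delta-\delta\mu\|_k^2\le C_3\|\nu_\delta\|_{k-1}^2+2\|\nu_\delta\|_{k-1}\|\mu\|_{k-1}\le C.\qquad∎$$

### B.3 The Expansion

Let $\Phi_a=\delta^{-1}\int_0^\delta e^{tG_a}dt$. Summing rewards over the sampling intervals gives $\eta_\delta(\pi)=\langle\nu_\delta,\sum_a\pi_a\Phi_ar_a\rangle$.

For $u\in H^{2-k}$ we have $\Phi_aG_au=\delta^{-1}(e^{\delta G_a}-I)u$. Since $T\nu_\delta-\nu_\delta=-\delta\mu$, we obtain a sampled version of the performance-difference formula of [21]:
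$$\eta_\delta(\pi)-\langle\mu,u\rangle=\Big\langle\nu_\delta,\sum_a\pi_a\Phi_a(r_a+G_au)\Big\rangle. \tag{10}$$
For $1\le m\le k$, Taylor's formula and Lemma 8 give
$$\Big\|\Phi_av-\sum_{i<m}\frac{\delta^iG_a^iv}{(i+1)!}\Big\|_{-k}\le C\delta^m\|v\|_{2m-k}. \tag{11}$$

Set $V_0=V$ and $q_{a,0}=r_a+G_aV$, so that $\sum_a\pi_aq_{a,0}=0$. For $j=1,\dots,k-1$, define
$$V_j=-G_\pi^{-1}\sum_a\pi_a\sum_{i=1}^j\frac{G_a^i\,q_{a,j-i}}{(i+1)!},\qquad q_{a,j}=G_aV_j .$$
By Lemma 8 and induction,
$$\|V_j\|_{k-2j+2}+\|q_{a,j}\|_{k-2j}\le C\qquad(0\le j<k).$$
Every multiplication by a coefficient here takes place in a space $H^s$ with $|s|\le k$, so $k$ derivatives suffice.

Take $u=\sum_{j<k}\delta^jV_j$ in (10). Then $r_a+G_au=\sum_{j<k}\delta^jq_{a,j}$. Apply (11) to $q_{a,j}$ with $m=k-j$. By the definition of the $V_j$, the coefficients of $1,\delta,\dots,\delta^{k-1}$ vanish after summing against $\pi_a$. Hence
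$$\Big\|\sum_a\pi_a\Phi_a(r_a+G_au)\Big\|_{-k}\le C\delta^k .$$
By Lemma 9, the right side of (10) is at most $C\delta^k$ in absolute value. This proves Theorem 2, with $\eta^{(j)}=\langle\mu,V_j\rangle$. ∎
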